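# The Stackelberg Game: optimal responses to rows and asymptotically optimal responses to grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the one-round Stackelberg game with Manhattan distances, White and then Black place $n$ points in a rectangle, and Black tries to capture as much area as possible. We determine Black's optimal score against a regular row for every $n$ and every rectangle in which it was not already known. Against a regular grid we prove an upper bound that holds for every size and every shape of cell, and that is asymptotically attained as the numbers of rows and columns both grow. For square cells Black's limiting share is $11/20$. We also find the exact score against finite grids with elongated cells. Aspect ratio $2$ suffices if the number of points in the closely spaced direction is even, and aspect ratio $7$ suffices if it is odd.

---

Knowing that the second player wins a Voronoi game says little about the size of the win, which is what the Stackelberg game measures. Even when the first player adopts a regular pattern the question is delicate, because points that are individually strong tend to compete for the same territory.

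The arena $\mathcal P$ is a rectangle of width $p$ and height $q$, with the Manhattan metric. White chooses a set $W$ of $n$ points in $\mathcal P$, and Black then chooses a set $B$ of $n$ further points. Write $V^+(\beta)$ for the set of locations strictly closer to the point $\beta$ than to every white point, and $|\cdot|$ for area. Black's score and optimal score are
$$\mathcal B=\Big|\mathcal P\cap\bigcup_{\beta\in B}V^+(\beta)\Big|,\qquad \mathcal B^*=\sup_B\mathcal B .$$

The Voronoi game was introduced by Ahn, Cheng, Cheong, Golin and van Oostrum (2004). Its one-round Euclidean version was studied by Cheong, Har-Peled, Linial and Matoušek (2004) and by Fekete and Meijer (2005). Maximising the follower's score is the medianoid problem of Hakimi (1983). For Manhattan distances and uniform demand, Averbakh, Berman, Kalcsics and Krass (2015) gave an exact algorithm for placing one new point. Byrne, Fekete, Kalcsics and Kleist (2023) showed that, for $p\ge q$, White wins the one-round Manhattan game exactly when $p/q\ge n$. White does so by playing a row, and then $\mathcal B^*=pq/2$.

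The closest work is Byrne (2022), which studies Black's best single point against rows and grids. For full arrangements against a row with $p/q<n$, it settles one case. If $n$ is even and $q\ge(4-\sqrt3)p/n$, it is optimal to sandwich each consecutive couple of white points between two black points. Odd rows, the remaining even rows and grids are left open, with the suggestion that sandwiching may also do well against some grids.

Here we finish the problem for rows, solve it asymptotically for grids of every cell shape, and solve it exactly for sufficiently elongated cells. Section 1 states the results. Sections 2 and 3 treat rows, and Sections 4 and 5 treat grids.

## 1 White's regular strategies

White plays an *$a\times b$ grid*, with $n=ab$, by cutting $\mathcal P$ into $a$ columns and $b$ rows of congruent rectangles and taking their centres. We rotate the arena so that $p/a\le q/b$ and take $p/a$ as the unit of length. Each white cell then has width $1$ and height
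$$t=\frac{aq}{bp}\ge1 .$$
Throughout, $h=t/2$ and $\delta=h-\frac12$. The white points are $(i,jt)$ for $1\le i\le a$ and $0\le j<b$, and $|\mathcal P|=nt$. To return to the original units, multiply areas by $(p/a)^2$.

The case $a=1$ is White's winning arrangement, for which $\mathcal B^*=nt/2$ is known. All other rows have $b=1$ and $a=n\ge2$. Put
$$S=\frac t2+\frac{(t-1)^2}{12},\qquad E=\frac t2+\frac{(t-1)^2}{16},\qquad D=t-\frac34,$$
and let $t_n=1+\dfrac{6n-\sqrt{24n^2+6n}}{2n-1}$.

**Theorem 1.1.** *Against a row of $n\ge2$ points, Black's optimal score is as follows.*

| $n$ | $\mathcal B^*$ | Condition |
|---|---|---|
| even | $(n-2)S+2E$ | $1\le t\le t_n$ |
| even | $nD$ | $t_n\le t$ |
| odd | $(n-2)S+2E$ | $1\le t\le 4-\sqrt6$ |
| odd | $(n-2)D+2E$ | $4-\sqrt6\le t\le3-\sqrt2$ |
| odd | $(n-1)D+t/2$ | $3-\sqrt2\le t\le3$ |
| odd | $nD-3/4$ | $3\le t$ |

Byrne's result is the part $t\ge4-\sqrt3$ of the second line. For grids, define
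$$\varphi(t)=\begin{cases}\dfrac t2+\dfrac{t^2}{20}&\text{if }1\le t\le\dfrac{5-\sqrt5}{2},\\[2mm] \dfrac{3t-1}{4}&\text{if }\dfrac{5-\sqrt5}{2}\le t\le2,\\[2mm] t-\dfrac34&\text{if }2\le t.\end{cases}$$

**Theorem 1.2.** *Let White play an $a\times b$ grid.*

1. *For all $a,b\ge1$ and $t\ge1$,*
$$(a-1)(b-1)\,\varphi(t)\le\mathcal B^*\le ab\,\varphi(t).$$
2. *If $a$ is even and $t\ge2$, then $\mathcal B^*=ab(t-\frac34)$. If $a$ is even, $b\ge3$ and $1<t<2$, then $\mathcal B^*>ab(t-\frac34)$.*
3. *If $a\ge3$ is odd and $t\ge7$, then $\mathcal B^*=ab(t-\frac34)-\frac34b$.*

Thus Black's optimal share never exceeds $\varphi(t)/t$, and it tends to this value as $a,b\to\infty$. In particular, Black can never take more than $11/20$ of the arena from a square grid, and no smaller constant works for all square grids.

Two reductions are used throughout. Call a point *generic* if none of $x$, $x-y$, $x+y$ is an integer, where $x$ is its abscissa and $y$ its vertical distance to a nearest white row.

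**Lemma 1.3.** *An upper bound on the area captured by a given number of generic points also holds for the same number of arbitrary points.*

*Proof.* Generic points are dense. Capture is a strict inequality, so a captured location stays captured under all sufficiently small perturbations of the black points. Apply Fatou's lemma. ∎

The second reduction is a version of Byrne's observation that making the arena taller only adds territory far from White's points. For $\frac12\le h_0\le h$, *compression to $h_0$* collapses vertically each horizontal band lying farther than $h_0$ from the white rows. The result is the game with $t=2h_0$.

**Lemma 1.4.** *A location within vertical distance $h_0$ of a white row that is captured by $\beta$ remains captured by the image of $\beta$ after compression. Consequently*
$$\mathcal B^*(t)\le\mathcal B^*(t_0)+n(t-t_0)\qquad(1\le t_0\le t).$$

*Proof.* Compression increases no distance and preserves the distance from such a location to $W$. It sends no black point to a white point. The collapsed bands have total area $2n(h-h_0)$. ∎

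## 2 White plays a row

Extend White's row to $\mathbb Z\times\{0\}$ and the arena to $\mathbb R\times[-h,h]$. This does not change distances to White inside $\mathcal P=[\frac12,n+\frac12]\times[-h,h]$. We write $(s,z)$ for a general location and $\langle s\rangle$ for the distance from $s$ to $\mathbb Z$. *Column $i$* is the set $|s-i|\le\frac12$.

By symmetry, consider $\beta=(x,y)$ with $0\le y\le h$ and $x\pm y\notin\mathbb Z$. Its *block* is the set of integers in $(x-y,x+y)$. If the block is empty, $\beta$ is *lateral*. Otherwise the block is $\{i,\dots,j\}$, of size $m$, and we write
$$x-y=i-2r,\qquad x+y=j+2r',\qquad 0<r,r'<\tfrac12 .$$
For $m=1,2,3$ we call $\beta$ a *single*, a *double* or a *triple*. Every choice of a block and of $r,r'$ with $y=\frac{m-1}2+r+r'\le h$ arises from a point. In constructions, the value $0$ for $r$ or $r'$ means a limit of positive values.

**Lemma 2.1.** *A lateral point has $|V^+(\beta)|\le h$. For any other point,*
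$$V^+(\beta)=\{(s,z):\ i-\tfrac12-r<s<j+\tfrac12+r',\ \ F(s)<z\le h\},$$
*where $F(s)=\frac12(|s-x|+y-\langle s\rangle)$, and*
$$|V^+(\beta)|=mh-\tfrac38m(m-1)+\big(h-m+\tfrac12\big)(r+r')-(r^2+rr'+r'^2).\tag{1}$$

*Proof.* If $\beta$ is lateral, translate so that $0<x-y\le x+y<1$. At height $z$ put $c=|z-y|-|z|\in[-y,y]$. Comparison with the white points $0$ and $1$ shows that a captured location has $\frac{x+c}2<s<\frac{1+x-c}2$. This interval has length $\frac12-c$, which equals $\frac12-y$ for $z\le0$ and is at most $\frac12+y$ for $z>0$. The area is therefore at most $h$.

If $\beta$ is not lateral, then $|x-i|<y$, so every location with $z\le0$ is closer to $(i,0)$ than to $\beta$. For $z>0$, the capture condition $|s-x|+|z-y|<\langle s\rangle+z$ is equivalent to
$$|s-x|-y<\langle s\rangle\quad\text{and}\quad z>F(s).$$
The first inequality gives the stated interval of $s$, and on it $0\le F(s)<y\le h$. This interval has length $m+r+r'$, and over it
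$$\int|s-x|\,ds=\frac{(\frac m2+r)^2+(\frac m2+r')^2}{2},\qquad\int\langle s\rangle\,ds=\frac m4+\frac{r-r^2+r'-r'^2}{2}.$$
Integrating $h-F$ gives (1). ∎

We call $F$ the *floor* of the cell. The parts outside the columns of the block are its left and right *wings*, of lengths $r$ and $r'$. The formula for $F$ gives the following facts and their mirror images.

- **(F1)** On the columns of the block, $F\le\frac{m-1}2+\max\{r,r'\}$.
- **(F2)** At distance $\sigma$ into the left wing of a single, $F=r'+\sigma$.
- **(F3)** On the left half of the left column of a double, $F=\frac12+r'$.

Byrne (2022) computes these cells region by region, and the values $S$ and $E$ occur there as optima for one point. We have rederived the cells because we need their floors, and because one constant differs. The tables there give a wingless double the area $t-1$. Formula (1) gives $t-\frac34$, which agrees with the total reported there for the sandwich arrangement.

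## 3 Black's optimal strategy against a row

### 3.1 One black point

Let $t\le3$, so that blocks have size at most three. By (1), the areas of the cells satisfy
$$\begin{aligned}\text{single:}&\quad |V^+(\beta)|=h+\delta(r+r')-r^2-rr'-r'^2\le h+\tfrac{\delta^2}3=S,\\ \text{double:}&\quad |V^+(\beta)|\le D-r^2-r'^2,\\ \text{triple:}&\quad |V^+(\beta)|\le 3h-\tfrac94\le D.\end{aligned}\tag{2}$$
A single has area $S$ when both wings have length $\delta/3$. It has area $E=h+\delta^2/4$ when they have lengths $\delta/2$ and $0$, and area $h$ when both vanish.

Every generic point therefore captures at most $M=\max\{S,D\}$. On $[1,3]$ we have $S\ge D$ exactly when $t\le4-\sqrt6$. Note also that $h\le E\le S$ and $S+h\le2E$.

### 3.2 One side of the row

The next lemma measures the loss caused by crowding.

**Lemma 3.1.** *Let $1\le t\le2$. Suppose that $k$ generic non-lateral points above the row together capture area $U$ in $\mathcal P$.*

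1. *If $2k>n$, then $U\le\max\{(k-2)M+2E,\ (k-1)M+h\}$.*
2. *If $2k=n$, then $U\le\max\{kD,\ (k-1)M+E\}$.*

*Proof.* Since $y\le1$, every point is a single or a double. Its block contains the integers nearest to $x$, so it meets $\{1,\dots,n\}$. If $x-y<0$, move the point so that $x-y=\frac12$ while keeping $x+y$ fixed. By Lemma 2.1 this does not raise its floor or change its horizontal range in $\mathcal P$. Treating the right end likewise, we may assume that all blocks lie in $\{1,\dots,n\}$.

**Overlapping blocks.** Suppose that two blocks share a column. Let $\beta$ be the one of the two points for which the bound $G$ in (F1) is larger, and let $\rho$ be its longer wing length. The two cells share area at least $h-G$. By (2), the area that $\beta$ adds to the other cells is at most
$$(h+\delta)-(h-\tfrac12)=h$$
if it is a single, and at most
$$(D-\rho^2)-(h-\tfrac12-\rho)=h-(\tfrac12-\rho)^2\le h$$
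if it is a double. Hence $U\le(k-1)M+h$, which implies both claims. From now on the blocks are disjoint.

**Obstructed wings.** Call a column of $\mathcal P$ *empty* if it belongs to no block. Call a wing of a single *obstructed* if it does not point into an empty column.

Consider an obstructed left wing of length $r$, on a single whose other wing has length $r'$. If it points into the block of a double, let $\rho$ be the length of that double's left wing. Otherwise let $\rho=0$. By (F1) and (F3), the part of the wing above height $\frac12+\rho$ lies either outside $\mathcal P$ or in the neighbour's cell over the neighbour's own block. We can discard all such parts simultaneously without changing $U$. By (F2), the area discarded from this wing is at least
$$\int_0^r\big(h-\max\{\tfrac12+\rho,\ r'+\sigma\}\big)\,d\sigma\ \ge\int_0^r(\delta-\rho-\sigma)\,d\sigma\ \ge\ \delta r-r^2-\tfrac12\rho^2 .$$
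Right wings are symmetric.

Charge the term $\frac12\rho^2$ to the double in question. Each of a double's wings is charged at most once, so by (2) a double contributes at most $D$, charges included. A single with one obstructed wing now contributes at most $h+\delta r'-r'^2\le E$. A single with two contributes at most $h$.

**Counting.** If there are $\nu$ singles, there are $n-2k+\nu$ empty columns, and each receives at most two wings.

If $2k>n$, at least two of the $2\nu$ wings of singles are therefore obstructed. They belong either to different singles or to the same one, and this gives the two terms of claim 1.

If $2k=n$ and $\nu=0$, then $U\le kD$. If $2k=n$ and $\nu>0$, some wing is obstructed. Otherwise there would be an empty column immediately left of each single and another to the right of the last single, making $\nu+1$ in all. This proves claim 2. ∎

At $t=2$ we have $M=\frac54$, $E=\frac{17}{16}$ and $h=1$, so the bound in claim 1 is $\frac54k-\frac14$. Compression to $h_0=1$ keeps points generic and non-lateral. Lemma 1.4 thus gives, for $k$ such points on one side,
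$$U\le\tfrac54k-\tfrac14+n(h-1)\qquad(h\ge1,\ 2k>n).\tag{3}$$

### 3.3 The full arrangement

*Proof of Theorem 1.1.* By Lemma 1.3, the upper bounds need only be proved for generic points.

**Upper bounds for $t\le2$.** If some point is lateral, or one side holds more than $n/2$ points, then Section 3.1 and Lemmas 2.1 and 3.1 give
$$\mathcal B\le K:=\max\{(n-2)M+2E,\ (n-1)M+h\}.$$
Otherwise $n$ is even, each side holds $n/2$ points, and $\mathcal B\le\max\{nD,(n-2)M+2E\}$.

If $t\le4-\sqrt6$, then $M=S$ and $K=(n-2)S+2E$. If $t\ge4-\sqrt6$, then $M=D$ and $K\le nD$. In that case the first term of $K$ is the larger exactly when $2E\ge D+h$, that is, when $t\le3-\sqrt2$. This gives the table for odd $n$.

For even $n$ we obtain $\mathcal B\le\max\{nD,(n-2)S+2E\}$. The first term is the larger exactly when
$$(2n-1)(t-1)^2-12n(t-1)+6n\le0,$$
which on $[1,2]$ means $t\ge t_n$. The inequality holds at $t=2$.

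**Upper bounds for $t\ge2$.** For even $n$, Lemma 1.4 gives $\mathcal B^*\le\frac54n+n(t-2)=nD$.

Let $n$ be odd and $2\le t\le3$, so that $M=D$. If some point is lateral, then $\mathcal B\le(n-1)D+h$. Otherwise one side holds $k$ points with $n\le2k-1$, and (3) shows that they capture at most $(k-1)D+h$. Again $\mathcal B\le(n-1)D+h$. For $t\ge3$, Lemma 1.4 with $t_0=3$ gives $\mathcal B^*\le nD-\frac34$.

**Matching arrangements.** For $t\le2$, place a single on every column, alternately above and below the row. Give the two end singles an inward wing of length $\delta/2$ and no outward wing. Give all other singles two wings of length $\delta/3$. The cells are disjoint and score $(n-2)S+2E$.

For even $n$, divide the columns into consecutive couples and place wingless doubles above and below each couple. This is Byrne's sandwich, and it scores $nD$.

For odd $n$, sandwich the first $n-3$ columns and treat the last three as follows.

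| Above the row | Below the row | Total score |
|---|---|---|
| singles on the outer two columns, each with one wing of length $\delta/2$ into the middle column | a wingless double | $(n-2)D+2E$ |
| a wingless double and a wingless single | a wingless double | $(n-1)D+h$ |
| a wingless double and a wingless single | a wingless triple | $nD-\frac34$ |

Each arrangement is available in the range where it is needed, and its cells are disjoint in the limit. The totals follow from (1). ∎

## 4 White plays a grid

In this section $1\le t\le2$. Extend White's grid to the lattice $\mathbb Z\times t\mathbb Z$ and the arena to the whole plane. Again nothing changes inside $\mathcal P$.

We measure a black cell in *tiles*, the $1\times t$ rectangles whose corners are four neighbouring white points. Take coordinates $(\xi,\eta)$ at the centre of a tile, directed so that $\beta=(X,Y)$ has $X,Y\ge0$. In the tile, the distance to White is $\frac12+h-|\xi|-|\eta|$. Since $|\xi|+|\xi-X|=X+2\operatorname{dist}(\xi,[0,X])$, a location of the tile is captured by $\beta$ exactly when
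$$\operatorname{dist}(\xi,[0,X])+\operatorname{dist}(\eta,[0,Y])<\tfrac12\big(\tfrac12+h-X-Y\big).\tag{4}$$
We call the right side the *radius* of $\beta$ in the tile. To *fold* the captured set, cut it along the two axes and reflect its four pieces into the quadrant $\xi,\eta\ge0$.

By symmetry, let $\beta=(x,y)$ in the original coordinates, with $0\le x\le\frac12$ and $0\le y\le h$. Its radius in the tile centred at $(i+\frac12,\pm h)$ is $\frac12(\frac12\pm y-|i+\frac12-x|)$. In every other tile the vertical offset is at least $2h$, so the radius is not positive. Off the lines $y=x$ and $y=1-x$ there are thus three cases.

| Type | Position | Centres of the tiles entered | Radii |
|---|---|---|---|
| lateral | $y<x$ | $(\frac12,h),\ (\frac12,-h)$ | $\frac{x+y}2,\ \frac{x-y}2$ |
| single | $x<y<1-x$ | $(\frac12,h),\ (-\frac12,h)$ | $\frac{x+y}2,\ \frac{y-x}2$ |
| double | $y>1-x$ | $(\frac32,h),\ (\frac12,h),\ (-\frac12,h)$ | $\frac{x+y-1}2,\ \frac{x+y}2,\ \frac{y-x}2$ |

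**Singles and lateral points.** Let $r,r'$ be the two radii. For a single, take $\eta$ vertical and put $(L,H)=(\frac12,h)$. For a lateral point, take $\eta$ horizontal and put $(L,H)=(h,\frac12)$. In both cases $r,r'\le\frac12$ and $r+r'\le H$.

In the tile of radius $r$ we have $X=L-r+r'$ and $Y=H-r-r'$. By (4), the folded pieces are the following subsets of $[0,L]\times[0,H]$:
$$\begin{aligned}&\{\eta<H-r',\ \xi+\eta<L+H-r\},&&\{\eta<r,\ \xi+\eta<L+r'\},\\&\{\xi<r,\ \xi+\eta<H-r'\},&&\{\xi+\eta<r\}.\end{aligned}\tag{5}$$
Writing $u_+=\max\{u,0\}$, their areas add up to
$$LH+L(r-r')+Hr-rr'-(r-r')_+^2 .$$
In the other tile, $r$ and $r'$ are exchanged. Since $2LH=h$,
$$|V^+(\beta)|=h+r(H-r)+r'(H-r').\tag{6}$$

**Doubles.** Take $\eta$ vertical, and let $r=\frac{x+y-1}2$ and $r'=\frac{y-x}2$ be the radii in the two outer tiles. Then $r\le r'$ and $r+r'\le\delta$, and $Y=\delta-r-r'$ in all three tiles.

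In the outer tiles $X\ge\frac12$. The folded pieces in the tile of radius $r$ are therefore
$$\{\eta<\delta-r'\},\quad\{\eta<r\},\quad\{\xi<r,\ \xi+\eta<\delta-r'\},\quad\{\xi+\eta<r\},\tag{7}$$
of total area $\frac12(\delta-r'+r)+r(\delta-r')$. In the other outer tile, $r$ and $r'$ are exchanged.

In the middle tile, $X=r'-r$ and the radius is $\frac12+r$. The captured vertical segment at $\xi$ has length $Y+1+2r-2\operatorname{dist}(\xi,[0,X])$. Integrating over $|\xi|\le\frac12$ gives area $h-(r'-r)^2$. In total,
$$|V^+(\beta)|=h+\delta+r(\delta-r)+r'(\delta-r').\tag{8}$$
As $r,r'\to0$, the cell takes area $D$ from the cells of its own white row. It also takes a triangle of area $\frac14$ from the next row, with base $[0,1]\times\{h\}$ and apex $(\frac12,h+\frac12)$. We call this triangle its *peak*.

## 5 Black's strategy against a grid

Black's cells can now overlap in both directions, and we avoid analysing these overlaps by conceding a fixed set $\Omega$ to Black. For any measurable $\Omega$,
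$$\mathcal B\le|\Omega\cap\mathcal P|+\sum_{\beta\in B}|V^+(\beta)\setminus\Omega|.\tag{9}$$
This is the standard duality bound for covering problems (compare Cornuéjols, Fisher and Nemhauser, 1977). The task is to find a set for which it is asymptotically tight.

For $1\le t\le2$ put
$$\gamma=\frac{5+\sqrt5}{10},\qquad A=\min\{\gamma h,\tfrac12\},\qquad C=h-A .$$
Let $\Omega$ consist of one rhombus at the centre of every tile, with horizontal half-diagonal $A$ and vertical half-diagonal $C$. Since $\gamma(1-\gamma)=\frac15$ and $A\ge h/2$, we have $AC=\max\{h^2/5,\ \delta/2\}$. It follows that
$$\delta\le C\le A\le\tfrac12,\qquad (A-C)^2=h^2-4AC\le AC,\qquad h+AC=\varphi(t).\tag{10}$$
Each white cell contains four quarter-rhombi, so $|\Omega\cap\mathcal P|=2nAC$.

### 5.1 One black point outside the rhombi

We first prove an inequality about a quarter of a rhombus.

**Lemma 5.1.** *Let $\Delta$ be a right triangle with its right angle at the origin and its legs along the positive axes, of lengths $A\ge C>0$ in either order. Suppose that $(A-C)^2\le AC$ and $A\le H\le A+C$. For $r,r'\ge0$ with $r+r'\le H$, let $N(r,r')$ be the sum of the areas in which $\Delta$ meets the four sets*
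$$\{\eta<H-r'\},\quad\{\eta<r\},\quad\{\xi<r,\ \xi+\eta<H-r'\},\quad\{\xi+\eta<r\}.$$
*Then*
$$N(r,r')+N(r',r)\ge AC+r(H-r)+r'(H-r').$$

*Proof.* Suppose first that $H=A+C$. Put $\mu=|\Delta|=AC/2$, $d=A-C$ and
$$\kappa=\frac{AC-d^2}{2AC}=\frac32-\frac{A}{2C}-\frac{C}{2A}\ge0 .$$
Let $f(u)$, $g(u)$ and $e(u)$ be the areas in which $\Delta$ meets $\{\eta<u\}$, $\{\xi<u\}$ and $\{\xi+\eta<u\}$. In some order, $f$ and $g$ are the functions
$$\ell_A(u)=\mu-\frac{C}{2A}(A-u)_+^2,\qquad\ell_C(u)=\mu-\frac{A}{2C}(C-u)_+^2,$$
and $\ell_A\le\ell_C$. Also
$$e(u)=\begin{cases}u^2/2&\text{if }u\le C,\\ \mu-\frac{C}{2d}(A-u)^2&\text{if }C<u<A,\\ \mu&\text{if }u\ge A.\end{cases}$$

Since $r\le H-r'$, the third of the four sets meets $\Delta$ in area at least $g(r)-\big(g(H-r')-e(H-r')\big)$. Use this in both $N(r,r')$ and $N(r',r)$, and group the terms according to whether they depend on $r$ or on $r'$. As $f-g\ge\ell_A-\ell_C$, we obtain $N(r,r')+N(r',r)\ge\Phi(r)+\Phi(r')$, where
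$$\Phi(r)=\ell_A(r)+\ell_C(r)+e(r)+\ell_A(c)-\ell_C(c)+e(c),\qquad c=H-r .$$
It suffices to show that $\Phi(r)-\mu-rc\ge0$ for $0\le r\le H$.

- If $r\le C$, then $c\ge A$, and substitution gives $\Phi(r)-\mu-rc=\kappa r^2$.

- If $r\ge A$, then $c\le C$, and substitution gives $\Phi(r)-\mu-rc=\frac AC(C-c)^2+\kappa c^2$.

- If $C<r<A$, then also $C<c<A$. Put $u=A-r$ and $v=A-c$, so that $u+v=d$ and $rc=AC+uv$. The number $\theta=\frac CA+\frac Cd$ is at least $1$, because $\frac Cd\ge\frac dA=1-\frac CA$. Hence
$$\Phi(r)-\mu-rc=\mu-\tfrac\theta2(u^2+v^2)-uv\ \ge\ \mu-\tfrac\theta2d^2=\kappa C^2 .$$

This proves the lemma when $H=A+C$.

For general $H$, apply this case to the triangle $\Delta'$ obtained by scaling $\Delta$ by $H/(A+C)$. The eight areas, restricted to $\Delta'$, total at least $2|\Delta'|+r(H-r)+r'(H-r')$.

The remainder $\Delta\setminus\Delta'$ is a union of segments parallel to the hypotenuse. On each of them $\eta$ ranges uniformly over an interval $[0,\lambda]$ with $\lambda\le A\le H$. The sets $\{\eta<r\}$ and $\{\eta<H-r\}$ therefore contain fractions at least $r/H$ and $(H-r)/H$ of each segment, and so together contribute at least $|\Delta\setminus\Delta'|$. The same holds with $r'$ in place of $r$. Adding these contributions completes the proof, since $2|\Delta|=AC$. ∎

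**Lemma 5.2.** *For $1\le t\le2$, every generic point $\beta$ satisfies $|V^+(\beta)\setminus\Omega|\le h-AC$.*

*Proof.* Let $\beta$ be a single or a lateral point. A folded quarter-rhombus lies in $\{\xi+\eta\le A\}$, and $A\le\frac12\le L$. Inside it, the second conditions in the first two sets of (5) are thus redundant, up to a null set. Both values $H=h$ and $H=\frac12$ lie between $A$ and $A+C$. By (10) and Lemma 5.1,
$$|V^+(\beta)\cap\Omega|=N(r,r')+N(r',r)\ge AC+r(H-r)+r'(H-r').$$
Subtracting this from (6) gives the claim.

Let $\beta$ be a double. Its radius in the middle tile exceeds $\frac12$, so by (4) it captures that entire rhombus, of area $2AC$. In the outer tiles we count only the first two pieces of (7). On $[0,\delta]\subseteq[0,C]$ we have $\ell_C(u)=Au-\frac{A}{2C}u^2$, so
$$\ell_C(r)+\ell_C(\delta-r)=\ell_C(\delta)+\tfrac AC\,r(\delta-r)\ge\ell_C(\delta)+r(\delta-r),$$
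and likewise for $r'$. Together with (8), this gives
$$|V^+(\beta)\setminus\Omega|\le h+\delta-2AC-2\ell_C(\delta).$$
It remains to show that $AC+2\ell_C(\delta)\ge\delta$. Put $\varepsilon=\frac12-A=C-\delta\in[0,C]$. Then
$$AC+2\ell_C(\delta)-\delta=2AC-\tfrac AC\varepsilon^2-(C-\varepsilon)=\varepsilon\Big(1-2C-\frac{A\varepsilon}{C}\Big).$$
This vanishes if $\varepsilon=0$. If $\varepsilon>0$, then $A=\gamma h<\frac12$, and $2C<A$ because $\gamma>\frac23$. The bracket then exceeds $1-2A>0$. ∎

### 5.2 The full arrangement

*Proof of Theorem 1.2, parts 1 and 2.* For $t\le2$, inequality (9) and Lemmas 1.3 and 5.2 give
$$\mathcal B^*\le2nAC+n(h-AC)=n\varphi(t).$$
For $t\ge2$, Lemma 1.4 gives $\mathcal B^*\le\frac54n+n(t-2)=n\varphi(t)$.

For the lower bound we use one arrangement for each piece of $\varphi$. Any unused black points are placed arbitrarily.

**Alternating singles, for $1\le t\le\frac{5-\sqrt5}2$.** Beside each white point $(i,jt)$ play $(i,\ jt+(-1)^it/5)$. These points are singles with $r=r'=h/5$.

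The arena contains $(a-1)(b-1)$ whole tiles. Each is entered by two black points that are symmetric about its centre. By (6) and symmetry, each captures area $\frac h2+r(h-r)$ there. By (4), the two captured sets overlap only within the hexagon $|\xi|,|\eta|,|\xi+\eta|<r$, which has area $3r^2$. Each whole tile thus yields at least
$$h+2r(h-r)-3r^2=h+\frac{h^2}5=\varphi(t).$$

**Alternating rows, for $\frac{5-\sqrt5}2\le t\le2$.** This construction is valid for all $1<t\le2$. Form $\lfloor a/2\rfloor$ couples of consecutive columns. In every second row, sandwich each couple, which captures $2D$ per couple within that row's cells.

In the remaining rows, play just to the left of the left white point of each couple and just to the right of the right one. This is the half-cell placement of Byrne et al. (2023). In the limit it captures the two outer half-cells, of area $t$ per couple.

The peaks of the doubles fall between these half-cells. Peaks arriving from above and from below are disjoint, since each has height $\frac12\le h$. Every two adjacent rows therefore yield an extra $\frac14$ per couple. Averaging over the two choices of which rows to sandwich gives
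$$\mathcal B^*\ge\Big\lfloor\frac a2\Big\rfloor\Big(b\,\frac{2D+t}{2}+\frac{b-1}4\Big)\ge(a-1)(b-1)\,\frac{3t-1}4 .$$

**Sandwiches, for $t\ge2$.** Sandwiching every couple in every row scores at least $2\lfloor a/2\rfloor bD$. This completes part 1. For even $a$ it matches the upper bound, which proves the equality in part 2.

Finally, let $a$ be even, $b\ge3$ and $1<t<2$. Sandwich all rows except one interior row, and take the outer half-cells there. With the peaks from both sides, that row yields $t+\frac12$ per couple. This exceeds $2D$ by $2-t>0$, so $\mathcal B^*>abD$. ∎

### 5.3 Tall cells and an odd number of columns

*Proof of Theorem 1.2, part 3.* Playing the last arrangement of Section 3.3 in every row gives $\mathcal B^*\ge b(aD-\frac34)$.

For the upper bound, consider the $b$ strips consisting of the locations within vertical distance $\frac32$ of a white row. A location in a strip is within distance $2$ of White. A black point that captures it is therefore at vertical distance less than $\frac72\le h$ from that row. Hence each black point captures from at most one strip.

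Fix a strip, and suppose that $m$ black points capture from it. Move those lying outside it vertically onto its boundary, which loses nothing in the strip. We now have the game against a row of $a$ points with $t=3$, and by Lemma 1.3 we may assume that the black points are generic.

A lateral point captures at most $\frac32$. Suppose that $k$ non-lateral points on one side capture area $U$. If $2k\le a-1$, then $U\le\frac94k$ by Section 3.1. If $2k\ge a+1$, then $U\le\frac54k-\frac14+\frac a2$ by (3). In either case
$$U\le\tfrac32k+\tfrac38(a-1).$$
Black therefore captures at most $\frac32m+\frac34(a-1)$ in the strip. Summing over the strips and adding all the area outside them gives
$$\mathcal B\le\tfrac32n+\tfrac34b(a-1)+n(t-3)=n\big(t-\tfrac34\big)-\tfrac34b.\qquad∎$$

Since $\varphi(t)/t$ is strictly increasing, square cells are White's best choice among grids in the limit of many rows and columns. Two questions are not settled here. For the grids with $a,b\ge2$ that are not covered by the equalities in Theorem 1.2, the optimal share is determined only to within $1/a+1/b$. We also make no claim about White's best arrangement when irregular ones are allowed.
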